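\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\eE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\kone}{\kappa_{\rightarrow}}
\newcommand{\ktwo}{\kappa_{\leftrightarrow}}
\newcommand{\kdf}{\kappa_{\mathrm{df}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Recycled Erasures and Secure Two-Party Function Computation at Low Erasure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the secure two-party function computation (SFC) capacity of the binary erasure channel for semi-honest parties, as the erasure probability $p$ tends to zero. For independent memoryless inputs $A,B$ and {\em any} function whose value $G$ goes to the channel's receiver, the capacity is $(1+o(1))\,p/H(A^*|B,G)$, where $A^*$ is the sender's input with equivalent symbols merged. The same holds for any Boolean function revealed to both parties. For these functions we also find the distribution-free capacity to first order, and exactly on an interval of $p$ when a certain cell size is a power of two. With the channel available in both directions and independent inputs, the number of erasures needed per sample of {\em any} pair of functions is asymptotically their information complexity, up to the entropy of the outputs. We determine the limit exactly for secret-shared outputs and for binary inputs. The main tool is a protocol that recycles erasures without weakening privacy.
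\end{abstract}

\section{Introduction}

In secure two-party function computation (SFC) \cite{Yao}, Alice and Bob evaluate functions of their joint data, and neither may learn more than their own input and output imply. Against unbounded parties, discussion alone rarely suffices, whereas oblivious transfer (OT) or a suitable noisy channel always does \cite{Kilian,CK}. Wang and Ishwar \cite{WI} asked how much noise is needed. They defined the SFC capacity and showed that, on a binary erasure channel with erasure probability $p$, it equals $\min(1-p,p/(m-1))$ for $1$-out-of-$m$ OT. Their protocol for a general function spends, on each output bit, about one erasure per possible input of the recipient. They noted that it is not optimal and left the capacity open.

For OT and small $p$, their formula charges one erasure per bit that Bob must not learn. We show that, as $p\to0$, this law extends far beyond OT.
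\begin{itemize}
\item Let the channel run from Alice to Bob and let the inputs be independent. For every function with output to Bob, and every Boolean function with output to both, the optimal number of erasures per sample tends to $H(A^*|B,G)$. This is the entropy of the relevant part of Alice's input given Bob's input and output. A counting version holds, with perfect privacy, for distribution-free protocols (Corollary~\ref{cor:one}).
\item Let the channel run in both directions and let the inputs be independent. For every pair of functions, the optimal number is asymptotically at most their information complexity, and at least that quantity minus the output entropies. The lower value is exact for secret-shared outputs and for binary inputs (Corollary~\ref{cor:two}). Two directions can need exponentially fewer erasures than either one alone.
\end{itemize}
We use the definitions of \cite{WI}: the parties are semi-honest, and for each fixed $p$ the block error and the total leakage must vanish. Our converses hold for every $p$. Our protocols need $p$ to be very small, depending on the problem.

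Exact capacities are known for several forms of OT over erasure channels \cite{AC,WI,SC}. For general functions with one output, Winkler and Wullschleger \cite{WW} proved a conditional entropy converse and showed it to be tight for particular OT reductions. Our one-way converse adapts theirs, and our contribution is a protocol that meets it for every function. Related converses, and their link to information complexity, appear in \cite{PP,PP2}. The generic protocols we know of spend one string OT per input bit \cite{Kilian} or per bit of an insecure conversation \cite{NN}.

Two ideas close the gap. First, a random cyclic shift hides only the part of Alice's input that Bob's output leaves undetermined. Second, a party's choices in a sequence of string OTs need only be paid for to the extent that they are predictable from the inputs and the other party's view. The second idea builds on entropic security \cite{RW,DS}. We realize it with sparse matrices, which is what allows $p$ to stay fixed as the block length grows.

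\section{Problem Formulation}

This section recalls the model of \cite{WI} and defines the quantities in our formulas. Logarithms are binary.

\subsection{SFC Capacity and Erasure Cost}

Alice holds $A^k$ and Bob holds $B^k$, where the pairs $(A_i,B_i)$ are iid with law $P_{AB}$ on a finite set $\mathcal A\times\mathcal B$. Both marginals are positive. Alice wants $F_i=f(A_i,B_i)\in\mathcal R_f$ and Bob wants $G_i=g(A_i,B_i)\in\mathcal R_g$ for all $i$. They have private coins, exchange finitely many finite-valued messages without error, and make $n$ uses of a binary erasure channel, BEC$(p)$. In the {\em one-way} model all uses go from Alice to Bob. In the {\em two-way} model, $n_1$ uses go from Alice to Bob and $n_2=n-n_1$ go back, on a schedule fixed by the protocol.

A party's {\em view} is everything that it holds or observes. A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol with $k/n>R-\epsilon$ has block error below $\epsilon$ for each party and satisfies
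\begin{align}
I(A^k;\mathrm{view}_B|B^k,G^k)&<\epsilon, \label{eq:pa}\\
I(B^k;\mathrm{view}_A|A^k,F^k)&<\epsilon. \label{eq:pb}
\end{align}
Privacy is {\em perfect} if both quantities are zero. The capacity $C(p)$ is the supremum of the achievable rates. We state results in terms of the {\em erasure cost}
\[
\kappa(p)=p/C(p),
\]
the number of erasures spent per sample. We write $\kone$ and $\ktwo$ for the two models. We write $\kdf$ for the one-way {\em distribution-free} cost, where one protocol must work for every law of $(A^k,B^k)$, memoryless or not. Our protocols use the channel only to send uniform bits at the start, so all results also hold for the erasure source.

\subsection{Cells and Rigid Function Pairs}

A {\em level set} of $a\in\mathcal A$ is a nonempty set of the form $\{b:f(a,b)=\phi\}$. Symbols $a,a'$ are {\em equivalent} if they have the same level sets and $g(a,\cdot)=g(a',\cdot)$. Let $A^*$ be the class of $A$. The {\em cell} $\mathcal C(b,\gamma)$ is the set of classes on which $g(\cdot,b)=\gamma$, and
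\[
D=\max_{b,\gamma}|\mathcal C(b,\gamma)|.
\]

We call $(f,g)$ {\em rigid} if $a$ and $a'$ are equivalent whenever they share one level set and $g(a,\cdot)=g(a',\cdot)$ on that set. If $f$ is constant, the only level set is $\mathcal B$, so $(f,g)$ is rigid for every $g$. If $f$ is Boolean, one level set determines the other, so $(f,g)$ is rigid when $g=f$ and when $g$ is constant.

\subsection{Plain Protocols and Information Complexity}

A {\em plain} protocol uses only private coins and discussion, and need not be private. Its transcript $Z$ has the standard rectangle property $P(z|a,b)=\alpha_z(a)\beta_z(b)$. Moreover, given $Z$ and one party's input, that party's coins are independent of the other party's input and coins. Hence each party's estimate can be replaced by a function of its input and $Z$ without increasing its error.

Independent inputs remain independent given $Z$, so that $I(A,B;Z)=I(A;Z|B)+I(B;Z|A)$. For such inputs, the {\em information complexity} is
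\[
\IC=\inf I(A,B;Z),
\]
taken over one-sample plain protocols that give $F$ to Alice and $G$ to Bob without error. It is the limiting communication rate for computing the functions without privacy \cite{MI1,BR}.

Both of our converses start from the following observation.

\begin{lemma}\label{lem:Z}
In a protocol satisfying (\ref{eq:pa}) and (\ref{eq:pb}), let $Z$ consist of the discussion and all channel inputs. Then $Z$ is the transcript of a plain protocol with the same outputs, and
\begin{align*}
I(A^k;Z|B^k,G^k)&\le\epsilon+pn_1,\\
I(B^k;Z|A^k,F^k)&\le\epsilon+pn_2.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Let each channel input be announced, and let the receiver erase it with a private coin. This is the plain protocol. If $X^{n_1}$ and $Y^{n_1}$ are the inputs and outputs of the channel from Alice to Bob, then $Z$ is a function of $\mathrm{view}_B$ and $X^{n_1}$. The first bound follows from (\ref{eq:pa}) and $H(X^{n_1}|Y^{n_1})\le pn_1$. The second is symmetric.
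\end{IEEEproof}

\section{Recycling Erasures}

Our protocols are first designed for one sample, using ideal string OT. In a $1$-out-of-$M$ {\em transfer}, one party offers $M$ strings and the other secretly chooses and receives one of them. A {\em hybrid protocol} uses finite-valued coins, discussion, and a fixed finite sequence of transfers. We require that it make no error, that the law of Alice's view $V_A$ given $(a,b)$ depend only on $(a,f(a,b))$, and that the law of Bob's view $V_B$ depend only on $(b,g(a,b))$.

Let $S_A$ be the tuple of Alice's choices, and let $\mathcal S_A$ be the product of the sets she chooses from. Define $S_B,\mathcal S_B$ likewise. The {\em deficiencies} are
\begin{align*}
d_A&=\log|\mathcal S_A|-H(S_A|A,V_B),\\
d_B&=\log|\mathcal S_B|-H(S_B|B,V_A).
\end{align*}
The {\bf RECYCLE} protocol runs many copies of a hybrid protocol at about $d_A+d_B$ erasures each. The bootstrap protocol of \cite{WI} also reuses erasures, but gives up joint privacy. Here (\ref{eq:pa}) and (\ref{eq:pb}) are kept.

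\subsection{Erasure Recycling Protocol}

Fix $\eta\in(0,1/2)$. By Gallager's theorem on low-density codes \cite[Ch.~2]{Gal}, there are an integer $w$ and a $\delta>0$ with the following property. For every large multiple $K$ of $w$, there is a binary matrix $\Gamma$ with $K$ columns, at most $\eta K$ rows, and $w$ ones per row, in which any $\delta K$ or fewer columns are linearly independent.

The $k=KL$ samples are split into $K$ blocks of a fixed length $L$. We describe the transfers in which Alice chooses. Those in which Bob chooses are treated symmetrically and independently, over the reverse channel. The steps use known OT reductions, as cited, but with dependent pads.

\begin{itemize}
\item {\em Binary choices} \cite{NP}. The $L$ copies in a block run in parallel. The copies of a $1$-out-of-$M$ transfer are merged into one transfer of strings $s_z$, $z\in\{0,1\}^\mu$, where $\mu=\lceil L\log M\rceil$. Bob draws uniform strings $q_{i,z}$ and announces every $s_z\oplus q_{1,z}\oplus\cdots\oplus q_{\mu,z}$. In the $i$-th of $\mu$ binary transfers he offers $(q_{i,z})_{z:z_i=0}$ and $(q_{i,z})_{z:z_i=1}$. Alice's choices in block $j$ are thus encoded injectively as $x_j\in\FF^m$, where $m=L\log|\mathcal S_A|+O(1)$.

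\item {\em Pads.} Alice will hold uniform vectors $\sigma_j\in\FF^\ell$, one per block, and $\tau_i\in\FF^m$, one per row of $\Gamma$. Their bits are called {\em seeds}. Her pad for block $j$ is
\[
\rho_j=\Phi\sigma_j\oplus\bigoplus_{i:\Gamma_{ij}=1}\tau_i,
\]
where the $m\times\ell$ matrix $\Phi$ is chosen below.

\item {\em Keys} \cite{CK}. Bob prepares a pair of strings for each seed. For each binary transfer, with pad bit $\rho$, he draws a uniform string $\Delta$. For each seed in the sum defining $\rho$, he draws a uniform $q$ and appends $(q,q\oplus\Delta)$ to that seed's pair. Let $\bar q$ be the XOR of these $q$'s. From the strings selected by her seeds, Alice can form $\bar q\oplus\rho\Delta$. A seed enters at most $\max(m,w)$ pad bits, so all the strings can be given a common length $\lambda$ that {\em does not depend on $K$}.

\item {\em Channel} \cite{WI,Roy}. Alice sends $n$ uniform bits $X^n$. For a seed with pair $(r_0,r_1)$, put $v^*=r_0\oplus r_1$. Bob announces unused positions $(U_v)_{v\in\FF^\lambda}$, drawn uniformly subject to $U_v$ being erased exactly when $v=v^*$. If he lacks enough positions for all seeds, he aborts at the outset. He sends
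\[
r_0\oplus\bigoplus_v X_{U_v}\,(v\oplus v^*),
\]
which does not involve the erased bit. Alice defines the seed as $\sigma=\bigoplus_vX_{U_v}$. She adds $\bigoplus_vX_{U_v}v$ to Bob's message and obtains $r_\sigma$.

\item {\em Execution} \cite{Bea}. For a binary transfer of $(s_0,s_1)$ with choice bit $x$, Alice announces $y=x\oplus\rho$. Bob sends $s_c\oplus\bar q\oplus(c\oplus y)\Delta$ for $c=0,1$, and Alice decrypts $s_x$.
\end{itemize}

\subsection{Analysis and Achievable Rates}

There are $t\le K(\ell+\eta m)$ seeds, each using one erasure and $2^\lambda-1$ unerased bits. If $p\le2^{-\lambda}$ and $t\le(1-\eta)pn$, an abort is exponentially unlikely. It is independent of the inputs, and it is the only source of error.

Suppose there is no abort. The erasure pattern is exchangeable, so the announced positions form a uniform list of distinct positions, whatever Bob's strings are. Alice therefore learns only the strings selected by her seeds. These are independent of the $\Delta$'s, so in every transfer she learns only her chosen string. Each seed contains its own erased bit, so after the channel step the seeds are uniform given Bob's view.

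The underlying hybrid execution does not depend on the seeds. Consequently, Bob's whole view can be generated, using independent randomness, from his hybrid views $V_B^k$ and the vector $\mathbf y=(x_j\oplus\rho_j)_{j\le K}$. By the privacy of the hybrid protocol, the left side of (\ref{eq:pa}) is at most
\begin{equation}\label{eq:def}
I(A^k;\mathbf y|V_B^k)\le mK-H(\mathbf y|A^k,V_B^k).
\end{equation}
We show that this vanishes although the pads are far from uniform.

{\em One block.} Put $H=H(S_A|A,V_B)$ and
\[
\ell=\lceil m-LH+2L\eta\rceil,\qquad\theta=2^{-4/\delta}.
\]
For a block with choice vector $x$, let $W=(A^L,V_B^L)$. Let $e=0$ if $P(x|W)\le2^{-L(H-\eta)}$, and $e=1$ otherwise. By the law of large numbers, $\Pr[e=1]\to0$ as $L\to\infty$. For $u\in\FF^m$ define
\begin{align*}
\psi_W(u)&=\eE[(-1)^{u\cdot x}\,|\,W,e=0],\\
\chi(W)&=\sum_{u\ne0:\ u^{T}\Phi=0}\psi_W(u)^2.
\end{align*}
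Parseval's identity gives
\[
\sum_u\psi_W(u)^2\le 2^{m-L(H-\eta)}/\Pr[e=0|W].
\]
For a uniform $\Phi$, each $u\ne0$ satisfies $u^T\Phi=0$ with probability $2^{-\ell}$. We can therefore fix $\Phi$ so that
\[
\eE[\chi(W)\mathbf 1_{e=0}]\le2^{m-\ell-L(H-\eta)}\le2^{-L\eta}.
\]
Call a block {\em good} if $e=0$ and $\chi(W)\le\theta$. By Markov's inequality, we can fix $L\ge1/\eta$ so that a block is good with probability at least $1-\delta/4$.

{\em All blocks.} Except with probability exponentially small in $K$, at most $\delta K/2$ blocks are not good. Condition on values of $(W_j,e_j)_{j\le K}$ for which this holds. The $x_j$ remain independent. Let $\Psi(\mathbf u)$ be the conditional mean of $(-1)^{\mathbf u\cdot\mathbf y}$, where $\mathbf u=(u_1,\ldots,u_K)$. Averaging over the seeds shows that $\Psi$ vanishes outside the linear space defined by
\[
u_j^T\Phi=0\ \text{ for all }j,\qquad\bigoplus_{j:\Gamma_{ij}=1}u_j=0\ \text{ for all }i.
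\]
By the choice of $\Gamma$, a nonzero $\mathbf u$ in this space has more than $\delta K$ nonzero blocks. Hence it has more than $\delta K/2$ nonzero good blocks, and every member of the space is determined by its good blocks. Also, $|\Psi(\mathbf u)|\le\prod_{j\text{ good}}|\psi_{W_j}(u_j)|$. Grouping terms by the set $J$ of nonzero good blocks,
\[
\sum_{\mathbf u\ne0}\Psi(\mathbf u)^2\le\sum_{|J|>\delta K/2}\ \prod_{j\in J}\chi(W_j)\le2^K\theta^{\delta K/2}=2^{-K}.
\]
Shannon entropy is at least collision entropy, so the conditional entropy of $\mathbf y$ is at least $mK-\log(1+2^{-K})$. The excluded event contributes at most $mK$ times its probability to (\ref{eq:def}). Thus (\ref{eq:def}) tends to zero as $K\to\infty$. Bob's privacy follows symmetrically.

The number of seeds per sample is at most $(\ell+\eta m)/L=d_A+O(\eta)$, and likewise for Bob. For each $n$ we take $K$ as large as the erasures allow. Since $\lambda$ does not depend on $K$, the cost is at most $d_A+d_B+O(\eta)$ for all sufficiently small $p$. This proves the following.

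\begin{theorem}\label{thm:rec}
If a hybrid protocol for $(f,g)$ has deficiencies $d_A,d_B$ under $P_{AB}$, then
\[
\limsup_{p\to0}\ktwo(p)\le d_A+d_B.
\]
If only Alice makes choices, then $\limsup_{p\to0}\kone(p)\le d_A$.
\end{theorem}

We will also use the variant {\em without recycling}, in which every pad bit is a separate seed. Then $\mathbf y$ is exactly uniform, so the protocol is perfectly private and distribution-free. When only Alice chooses, its cost is $m/L$ for every $p\le2^{-\lambda}$.

\section{One-Way Secure Function Computation}

The {\bf SHIFT} protocol is a hybrid protocol for any $(f,g)$. It has a single transfer, in which Alice chooses. It moves her input to a uniform point of its cell, although she does not know the cells and Bob does not know the displacement. As in \cite{Kilian,IKMOP}, a random permutation hides the table that she uses.

\subsection{Cyclic Shift Protocol}

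Alice first replaces her input by a fixed representative of its class. This preserves $G$, and her old and new outputs determine each other given her input. Give each class $a$ a positive integer weight $N_a$, and let $\mathcal U=\{(a,i):1\le i\le N_a\}$. Extend $f$ and $g$ to $\mathcal U$ by ignoring $i$.

The protocol is parameterized by a set $\Omega$, an integer $M$, and, for each $b$, an injection $\iota_b:\mathcal U\to\Omega$ and a permutation $T_b$ of $\Omega$ with $T_b^M=\mathrm{id}$. We require that $\iota_b(u)$ and $\iota_b(u')$ lie on the same cycle of $T_b$ exactly when $g(u,b)=g(u',b)$.

\begin{itemize}
\item Bob draws a uniform permutation $\pi$ of $\Omega$ and uniform pads $q_r$, $r\in\ZZ_M$. His $r$-th string consists of $q_r$ and the table of the map $\pi\circ T_b^r\circ\iota_b$.
\item Alice chooses a uniform $R\in\ZZ_M$. She draws $u=(a,i)$ with $i$ uniform and sends $\pi(T_b^R(\iota_b(u)))$.
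\item Bob recovers $v=T_b^R(\iota_b(u))$. Its cycle gives him $G$.
\item For each $r$, Bob sends $q_r\oplus f(u_r,b)$, where $\iota_b(u_r)=T_b^{-r}(v)$. If there is no such $u_r$, he sends $q_r$. Since $u_R=u$, Alice recovers $F$.
\end{itemize}

\subsection{Analysis and Achievable Rates}

Alice's table is a uniform injection whatever $b$ is, and the last message shows her only $F$. Bob sees only his own coins and $v$, which is uniform on a cycle determined by $(B,G)$. So {\bf SHIFT} is a hybrid protocol. We use two sets of parameters.

First take $\Omega=\mathcal U$ and $\iota_b=\mathrm{id}$, and let $M$ be a common multiple of all cycle lengths. The cycle for $(b,\gamma)$ has length $N_{b,\gamma}=\sum_{a\in\mathcal C(b,\gamma)}N_a$. Given $(A,B,R)$, the point $v$ is uniform on $N_{A^*}$ values. Therefore
\[
d_A=I(R;v|A,B)=\eE\log N_{B,G}-\eE\log N_{A^*}.
\]
The normalized weights can approach any positive distribution on the classes, and Theorem~\ref{thm:rec} applies.

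Next take $N_a=1$, $\Omega=\mathcal R_g\times\ZZ_D$ and $M=D$. Let $\iota_b(a)$ consist of $g(a,b)$ and the index of $a$ in its cell, and let $T_b$ add one to the second coordinate. Without recycling, the cost is $\lceil L\log D\rceil/L$. If $D\ge2$ is a power of two, we may take $L=1$, and the strings have length
\[
\lambda_0=\tfrac D2\big(|\mathcal A|\lceil\log(D|\mathcal R_g|)\rceil+\lceil\log|\mathcal R_f|\rceil\big).
\]
We have obtained the following rates.

\begin{theorem}\label{thm:oneach}
For any $(f,g)$, any $P_{AB}$, and any positive distribution $Q$ on the classes,
\[
\limsup_{p\to0}\kone(p)\le\eE\log\frac{Q(\mathcal C(B,G))}{Q(A^*)}.
\]
Moreover, $\limsup_{p\to0}\kdf(p)\le\log D$. If $D\ge2$ is a power of two, then $\kdf(p)\le\log D$ for all $p\le2^{-\lambda_0}$. Both distribution-free bounds hold with perfect privacy.
\end{theorem}

For rigid pairs there is a converse. Its idea, taken from \cite{WW}, is that Alice's ignorance of $B$ forces her to put all of $A^*$ into the transcript.

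\begin{theorem}\label{thm:onecon}
If $(f,g)$ is rigid and $P_{AB}$ has full support, then $\kone(p)\ge H(A^*|B,G)$ for every $p\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal P$ be the compact set of laws $\nu$ on $\mathcal A\times\mathcal B$ for which the matrix $\nu(a,b)/P_{AB}(a,b)$ has rank one. On $\mathcal P$ define the continuous function
\[
\Lambda(\nu)=H_\nu(F|A)+H_\nu(G|B)+\eE_\nu\log\frac{\nu(B|A,F)}{P(B|A,F)},
\]
whose three terms are nonnegative.

Suppose $\Lambda(\nu)=0$, and let $\mathcal A'\times\mathcal B'$ be the support of $\nu$. By the first term, $\mathcal B'$ lies in a level set of each $a\in\mathcal A'$. By the third, it is the whole level set. By the second, the rows $g(a,\cdot)$, $a\in\mathcal A'$, agree on $\mathcal B'$. Rigidity gives $H_\nu(A^*)=0$. Hence, by compactness, for each $\eta>0$ there is a constant $c$ such that
\begin{equation}\label{eq:cpt}
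H_\nu(A^*)\le\eta+c\Lambda(\nu)\quad\text{for all }\nu\in\mathcal P.
\end{equation}

Take $Z$ from Lemma~\ref{lem:Z}, with $n_2=0$. Let $Z^{(i)}=(Z,B_{-i})$, where $B_{-i}$ omits the $i$-th sample. This is the transcript of a plain protocol on $(A_i,B_i)$: Bob draws and announces $B_{-i}$, and Alice privately draws $A_{-i}$ given $B_{-i}$. So the posterior $\nu_i$ of $(A_i,B_i)$ given $Z^{(i)}$ lies in $\mathcal P$.

By Fano's inequality, the means of the first two terms of $\Lambda(\nu_i)$ vanish as $\epsilon\to0$, uniformly in $i$ and $k$. Because the samples are independent, the mean of the third is
\begin{align*}
I(B_i;Z^{(i)}|A_i,F_i)&\le I(B_i;Z|A^k,F^k,B_{-i})\\
&\le I(B^k;Z|A^k,F^k)\le\epsilon.
\end{align*}
For small $\epsilon$, (\ref{eq:cpt}) now gives $H(A_i^*|Z^{(i)})\le2\eta$. Therefore
\[
\epsilon+pn\ge I(A^k;Z|B^k,G^k)\ge k\big(H(A^*|B,G)-2\eta\big).
\]
Divide by $n$, and let $n\to\infty$, $\epsilon\to0$ and $\eta\to0$.
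\end{IEEEproof}

For independent inputs and $Q=P_{A^*}$, the first bound of Theorem~\ref{thm:oneach} equals $H(A^*|B,G)$. A distribution-free protocol must also work for product sources that are nearly concentrated on one $b$ and nearly uniform on a largest cell. For these, $H(A^*|B,G)$ approaches $\log D$. The two theorems therefore meet.

\begin{corollary}\label{cor:one}
Let $(f,g)$ be rigid; for example, let $f$ be constant and $g$ arbitrary, or let $f=g$ be Boolean. If $A$ and $B$ are independent, then
\[
\lim_{p\to0}\kone(p)=H(A^*|B,G).
\]
In the distribution-free setting, $\lim_{p\to0}\kdf(p)=\log D$. If $D\ge2$ is a power of two, the distribution-free capacity is exactly $p/\log D$ for $0<p\le2^{-\lambda_0}$, and it is achieved with perfect privacy.
\end{corollary}

For $1$-out-of-$m$ OT we have $D=2^{m-1}$, in agreement with \cite{WI}. For the millionaires' function $\mathbf 1_{a\ge b}$ on independent uniform inputs in $\{1,\ldots,N\}$, the limiting cost is $\log N-\frac12\log e+o(1)$ as $N$ grows. The general protocol of \cite{WI} spends $N-1$ erasures on it.

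\section{Two-Way Secure Function Computation}

When both parties may choose, an entire conversation can be hidden from both of them. The {\bf HIDE} protocol keeps the transcript of a plain protocol secret-shared, following Naor and Nissim \cite{NN}. It is arranged so that its deficiency measures the information in the transcript rather than its length. In this section $A$ and $B$ are independent.

We say that the output is {\em secret-shared} if $f$ is constant, $A=(A_0,P)$ with $P$ uniform on $\{0,1\}^h$ and independent of $A_0$, and $G=\varphi(A_0,B)\oplus P$ for some function $\varphi$. The parties then end with XOR shares of $\varphi$.

\subsection{Hidden Transcript Protocol}

Fix an error-free plain protocol with transcript $Z=(Z_1,\ldots,Z_T)$, in which Alice speaks at odd times. Fix a large $M$. For each history $z^{t-1}$, partition $\ZZ_M$ into nonempty parts, one for each value of $z_t$. Choose their sizes $N(z^t)$ so that $N(z^t)/M\to P(z_t|z^{t-1})$ as $M\to\infty$. The speaker replaces $Z_t$ by a uniform element $U_t$ of its part. Then $U^t$ determines $Z^t$, and $U_t$ is a function of $U^{t-1}$ and the speaker's input and coins. On impossible histories, these objects are defined arbitrarily.

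Each party draws a long uniform key for every pair $(t,j)$ with $j\in\ZZ_M$. In stage $t$ the other party receives exactly one of these keys, and the corresponding $j$ is the recipient's {\em index}. A {\em table} sent after stage $t$ has an entry for each possible tuple $j^t$ of the recipient's indices. That entry is encrypted with the XOR of unused portions of the keys $(s,j_s)$, $s\le t$. Key lengths are fixed backwards from the last stage so that the keys do not run out.

The parties maintain shares $U_s=x_s+y_s$ in $\ZZ_M$, with $x_s$ held by Alice and $y_s$ by Bob. Each knows the other's share as a function of the other's index. Let $\xi(b)=0$ if $g(\cdot,b)$ is injective, and $\xi(b)=1$ otherwise. An odd stage $t$ runs as follows.

\begin{itemize}
\item Alice draws a uniform $x_t$. For each possible tuple of Bob's earlier indices she computes $U^{t-1}$, then $U_t$, then $y_t=U_t-x_t$. She sends a table whose entry is $y_t$ together with her key $(t,y_t)$. Bob opens his entry, and his new index is $y_t$.
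\item Bob draws a uniform $\omega_t\in\ZZ_M$. In a $1$-out-of-$M$ transfer, his $r$-th string is $\omega_t+\xi(b)r$ together with his key $(t,r)$. Alice chooses a uniform $R_t$, which is her new index.
\item Alice sends $c_t=x_t+\omega_t+\xi(b)R_t$. Bob now knows $x_t$ as a function of $R_t$.
\end{itemize}

Even stages are symmetric, with $f(a,\cdot)$ in place of $g(\cdot,b)$. At the end, Bob sends a table whose entry is his output for the corresponding transcript, XORed with one fresh pad. Alice returns the entry that she opens, and Bob removes the pad. Alice obtains $F$ symmetrically.

\subsection{Analysis and Achievable Rates}

An entry that the recipient does not open differs from the recipient's indices in some stage. It is therefore masked by a fresh portion of a key that the recipient did not receive. By induction over the tables, these entries are uniform, and the unused portions of such keys remain uniform. So a table reveals only its opened entry.

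If $\xi(b)=0$, Bob's output determines $A$, so there is nothing to hide from him. His view does not depend on Alice's choices $R_t$, and this $b$ contributes zero to $d_A$.

If $\xi(b)=1$, then for odd $t$ the pair
\[
(y_t,\ c_t-\omega_t)=(U_t-x_t,\ x_t+R_t)
\]
is uniform on $\ZZ_M^2$ and independent of the plain execution. Everything else that Bob receives is uniformly masked or is determined by $G$ and his coins. His view thus amounts to $B$, $G$, his coins in the plain protocol, and independent noise. With the symmetric argument for Alice, this shows that {\bf HIDE} is a hybrid protocol.

When $\xi(b)=1$, Alice's choices are in bijection with $(U_t)_{t\text{ odd}}$ given Bob's view. His own messages are functions of his input, his coins and the past. The chain rule and the rectangle property give
\[
d_A=\eE\Big[\xi(B)\sum_{t\text{ odd}}\log\frac{M\,P(Z_t|A,Z^{t-1})}{N(Z^t)}\Big].
\]
Since the inputs are independent,
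\[
\prod_{t\text{ odd}}\frac{P(Z_t|A,Z^{t-1})}{P(Z_t|Z^{t-1})}=\frac{P(Z|A,B)}{P(Z|B)}.
\]
Hence, as $M\to\infty$,
\begin{equation}\label{eq:dA}
d_A\to\sum_{b:\,\xi(b)=1}P(b)\,I(A;Z|B=b),
\end{equation}
and symmetrically for $d_B$. The two limits add up to at most $I(A,B;Z)$. In two cases more can be saved.

Suppose both inputs are binary. If $\xi(b)=1$, then $H(G|B=b)=0$. If $\xi(b)=0$, then $I(A;Z|B=b)=H(A)=H(G|B=b)$. So the limit in (\ref{eq:dA}) is $I(A;Z|B)-H(G|B)$, and $d_B$ tends to $I(B;Z|A)-H(F|A)$.

Suppose instead that the output is secret-shared. Alice runs the plain protocol with a fresh uniform $P'$, counted among her coins, in place of $P$. She XORs $P'\oplus P$ into the entry that she returns, and both parties use $\xi\equiv1$. Bob obtains $G$, and the analysis above is unchanged. Because $(A_0,B,Z)$ determines $P'$, the total deficiency tends to
\[
I(A_0,B;Z)=I(A_0,P',B;Z)-h.
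\]
The first term on the right is the information cost of the original plain protocol, and $h=H(F|A)+H(G|B)$. Theorem~\ref{thm:rec} now yields the following.

\begin{theorem}\label{thm:twoach}
For independent inputs and any $(f,g)$,
\[
\limsup_{p\to0}\ktwo(p)\le\IC.
\]
If both inputs are binary or the output is secret-shared, the bound improves to $\IC-H(F|A)-H(G|B)$.
\end{theorem}

The improved value is a lower bound for all functions.

\begin{theorem}\label{thm:twocon}
For independent inputs, any $(f,g)$ and every $p\in(0,1)$,
\[
\ktwo(p)\ge\IC-H(F|A)-H(G|B).
\]
\end{theorem}

\begin{IEEEproof}
Take $Z$ from Lemma~\ref{lem:Z}. By independence,
\begin{align*}
\sum_{i=1}^kI(A_i,B_i;Z)&\le I(A^k;Z|B^k)+I(B^k;Z|A^k)\\
&\le pn+2\epsilon+kH(G|B)+kH(F|A).
\end{align*}
It suffices to show that each summand is at least $\IC-o(1)$ as $\epsilon\to0$, uniformly in $i$ and $k$.

Regard the other samples as private coins. Then $Z$ is the transcript of a plain protocol on $(A_i,B_i)$. Take estimates that depend only on $Z$ and the party's own input, with total error below $2\epsilon$. We remove this error, in the spirit of \cite{BGPW}.

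Call $z$ {\em bad} if the error probability given $z$ is at least $\sqrt\epsilon$. Call an input symbol {\em light} if its probability given $z$ is below $\epsilon^{1/4}$. The inputs are independent given $z$, so a pair of symbols that are not light has conditional probability at least $\sqrt\epsilon$. Unless $z$ is bad, the estimates are correct on every such pair.

Let each party announce whether its input is light. If one is, or if $z$ is bad, they exchange inputs. The extended protocol makes no error. The added messages take a bounded number of values and are constant outside an event of probability at most $2\sqrt\epsilon+(|\mathcal A|+|\mathcal B|)\epsilon^{1/4}$. Their entropy is therefore $o(1)$, and $\IC\le I(A_i,B_i;Z)+o(1)$.
\end{IEEEproof}

\begin{corollary}\label{cor:two}
For independent inputs and any $(f,g)$, every limit point of $\ktwo(p)$ as $p\to0$ lies in
\[
\big[\,\IC-H(F|A)-H(G|B),\ \IC\,\big].
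\]
If both inputs are binary or the output is secret-shared, the limit exists and equals the left endpoint.
\end{corollary}

For the AND of two independent uniform bits, revealed to both parties, Ma and Ishwar \cite{MI2} showed that $\IC=1+\frac14\log e$. The two-way capacity is therefore $(4\ln2+o(1))p\approx2.77p$, whereas Corollary~\ref{cor:one} gives $(2+o(1))p$ in one direction.

The gain from a second direction can be much larger. Let Alice hold $(i,a)$ and Bob hold $(j,b)$, independent and uniform on $\{1,\ldots,m\}\times\{0,1\}^m$, and let both learn $a_j\oplus b_i$. No two of Alice's inputs are equivalent. By Theorem~\ref{thm:onecon} and symmetry, either direction alone needs at least $m+\log m-1$ erasures per sample, for every $p$. Exchanging $i$, $j$, $a_j$ and $b_i$ shows that $\IC\le2\log m+2$. As $p\to0$, the two directions together thus need at most $2\log m+2$.

Our bounds need not meet for dependent sources or non-rigid pairs in the one-way model. In the two-way model they leave a gap equal to the output entropies, which is at most two bits for Boolean functions. Closing these gaps, and finding the capacity of general functions at moderate $p$, remain open.

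\begin{thebibliography}{99}

\bibitem{Yao} A.~C. Yao, ``Protocols for secure computations,'' in {\em Proc. FOCS}, 1982.

\bibitem{Kilian} J.~Kilian, ``Founding cryptography on oblivious transfer,'' in {\em Proc. STOC}, 1988.

\bibitem{CK} C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in {\em Proc. FOCS}, 1988.

\bibitem{WI} Y.~Wang and P.~Ishwar, ``Bootstrapped oblivious transfer and secure two-party function computation,'' arXiv:0902.0822, 2009.

\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in {\em Proc. ISIT}, 2007.

\bibitem{SC} A.~Shekofteh and R.~A. Chou, ``$K$-out-of-$N$ oblivious transfer over erasure channels: Capacity and reductions,'' arXiv:2611.21359, 2026.

\bibitem{WW} S.~Winkler and J.~Wullschleger, ``On the efficiency of classical and quantum secure function evaluation,'' arXiv:1205.5136, 2012.

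\bibitem{PP} V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information with an application to secure two-party sampling,'' {\em IEEE Trans. Inf. Theory}, vol.~60, no.~6, 2014.

\bibitem{PP2} M.~M. Prabhakaran and V.~M. Prabhakaran, ``Tension bounds for information complexity,'' arXiv:1408.6285, 2014.

\bibitem{NN} M.~Naor and K.~Nissim, ``Communication complexity and secure function evaluation,'' arXiv:cs/0109011, 2001.

\bibitem{RW} A.~Russell and H.~Wang, ``How to fool an unbounded adversary with a short key,'' in {\em Proc. EUROCRYPT}, 2002.

\bibitem{DS} Y.~Dodis and A.~Smith, ``Entropic security and the encryption of high entropy messages,'' in {\em Proc. TCC}, 2005.

\bibitem{MI1} N.~Ma and P.~Ishwar, ``Some results on distributed source coding for interactive function computation,'' {\em IEEE Trans. Inf. Theory}, vol.~57, no.~9, 2011.

\bibitem{BR} M.~Braverman and A.~Rao, ``Information equals amortized communication,'' in {\em Proc. FOCS}, 2011.

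\bibitem{Gal} R.~G. Gallager, {\em Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{NP} M.~Naor and B.~Pinkas, ``Oblivious transfer and polynomial evaluation,'' in {\em Proc. STOC}, 1999.

\bibitem{Roy} L.~Roy, ``SoftSpokenOT: Quieter OT extension from small-field silent VOLE in the Minicrypt model,'' in {\em Proc. CRYPTO}, 2022.

\bibitem{Bea} D.~Beaver, ``Precomputing oblivious transfer,'' in {\em Proc. CRYPTO}, 1995.

\bibitem{IKMOP} Y.~Ishai, E.~Kushilevitz, S.~Meldgaard, C.~Orlandi, and A.~Paskin-Cherniavsky, ``On the power of correlated randomness in secure computation,'' in {\em Proc. TCC}, 2013.

\bibitem{BGPW} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in {\em Proc. STOC}, 2013.

\bibitem{MI2} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' {\em IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013.

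\end{thebibliography}

\end{document}
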